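# On the Identifiability of Quantized Factors without a Backbone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barin-Pacela et al. (2024) showed that quantized latent factors are identifiable under an arbitrary diffeomorphism when their density has a grid of axis-aligned discontinuities. Their theorem needs a *backbone*, which forces at least $2^d$ combinations of values of the $d$ factors to occur. We determine how far this condition can be weakened. The factors are identifiable whenever a graph of mutually exclusive threshold events has only one matching of a given size. We construct diffeomorphisms that prove the converse, for every density if some latent factor is left unquantized, and up to an arbitrarily small perturbation if all $d\ge4$ factors are quantized. With $n$ thresholds, at least two per factor, the least number of combinations compatible with this condition is exactly $n+d^2-d+1$. If the discontinuities need not be connected, deciding identifiability is coNP-hard, already for four binary factors.

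## 1. Introduction

Without supervision, statistical independence does not identify latent factors that have been mixed by a general diffeomorphism (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Barin-Pacela et al. (2024) found a way around this obstacle. Discontinuities of the latent density survive the mixing. If they form an axis-aligned grid, an encoder that realigns them recovers the bin in which each factor lies.

A main attraction of this result is that the factors may be dependent, so some combinations of their values may never occur. The theorem limits the missing combinations by two assumptions. Each discontinuity must be connected. The grid must also have a *backbone*: $d$ discontinuities through a common point, one per axis, each meeting every discontinuity of the other axes. A backbone requires at least $2^d$ occupied cells, and a fine grid on a correlated ellipsoid never has one.

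Some assumption is nevertheless needed. Figure 1 shows two proportions, each quantized into three equal bins. A diffeomorphism turns the highest level of the second factor into a new lowest level of the first, and keeps every discontinuity axis-aligned.

```
F
D E        →       F D E
A B C                A B C
```

*Figure 1: Two quantizations of the same data. Left: the six cells that meet the triangle $z_1,z_2>0$, $z_1+z_2<1$. Right: their positions in a second solution.*

In this work we find the exact obstruction. The discontinuities themselves are always recovered. What can be lost is the way they are assembled into factors, and the possible assemblies are the matchings of a graph. This paper makes three contributions:

- We replace the backbone by a *unique matching* condition, and prove it optimal by realizing every competing matching with a diffeomorphism.
- We find the exact number of occupied cells that the condition requires. For 20 factors with four levels each it is 441, whereas a backbone requires more than a million.
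- We show that if connectedness is dropped as well, no polynomial-time criterion exists unless P = NP.

The link between matchings and lattice coordinates is due to Eppstein (2005). Appendix A discusses this and other related work.

## 2. From separators to matchings

### 2.1 Setup

The latent vector $Z$ has $d\ge2$ quantized factors and $r\ge0$ further factors without thresholds. Barin-Pacela et al. treat $r=0$. Factor $i\le d$ has thresholds $A_{i,1}<\dots<A_{i,K_i}$, with $K_i\ge1$, and $n=\sum_iK_i$. Its quantization is $q_i(z)=\#\{k:z_i\ge A_{i,k}\}$. A *cell* is a level set of $q=(q_1,\dots,q_d)$, and it is *occupied* if it has positive probability.

For a set $S\subset\mathbb R^{d+r}$, define the *separators* and their *halves* by
$$H_{i,k}=\{z\in S:z_i=A_{i,k}\},\qquad H^\pm_{i,k}=\{z\in S:\pm(z_i-A_{i,k})>0\}.$$
The *grid* $G$ is the union of the separators. We write $\bar x$ for the half opposite to a half $x$.

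**Definition 1.** A **model** consists of $S$, a probability density $p$ on $S$, and thresholds, such that:

- **(A1)** $S$ is open and connected, and its nonempty open subsets have positive probability.
- **(A2)** Every separator is nonempty, and $G$ is the set of non-removable discontinuities of $p$ in $S$, that is, the points where no version of $p$ is continuous.
- **(A3)** Every separator is connected.

On a bounded open set, the *staircase density* $p\propto2^{q_1+\dots+q_d}$ has exactly the discontinuities required by (A2).

### 2.2 Quantized factor identifiability

We observe $X=f(Z)$ and learn an encoder $g$, both smooth diffeomorphisms. As $g$ varies, $h=g\circ f$ ranges over all diffeomorphisms from $S$ onto open subsets of $\mathbb R^{d+r}$, so $f$ plays no further role. We use the preservation theorem of Barin-Pacela et al.: the non-removable discontinuities of the density of $h(Z)$ in $h(S)$ are exactly the images of those of $p$.

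**Definition 2.** Such an $h$ is a **solution** if $h(S)$ and the density of $h(Z)$ form a model, with the same $d$ and any thresholds. If $q'$ is the quantization of that model, we say that $h$ *yields* $q'\circ h$. The model is **identifiable** if every solution yields $q$. Quantizations are compared on $S\setminus G$, up to permutation of the factors and reversal of their order.

### 2.3 The exclusion graph

**Definition 3.** The **exclusion graph** $\mathcal E$ has the $2n$ halves as vertices. Two halves of different separators are adjacent if they are disjoint. The **true matching** is
$$M=\{H^-_{i,k}H^+_{i,k+1}:\ i\le d,\ 1\le k<K_i\}.$$
The model has a **unique matching** if $M$ is the only matching of $\mathcal E$ with $n-d$ edges.

An edge between different axes is a rule such as "$Z_1$ and $Z_2$ are never both large". By (A1), the graph depends only on the pairwise contingency tables of the quantized factors.

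## 3. Overview of the main results

> **Assumptions.** The mixing map is a diffeomorphism, and (A1)–(A3) hold. No backbone is assumed.

> **Results.**
> - A unique matching implies identifiability.
> - If $r\ge1$, the quantizations that solutions yield correspond one-to-one to the matchings with $n-d$ edges. The condition is therefore necessary.
> - If $r=0$ and $d\ge4$, the condition is necessary and sufficient for identifiability to persist under small changes of the density.
> - If every $K_i\ge2$, the condition requires $n+d^2-d+1$ occupied cells, and this number is attained.

## 4. Main theorems

### 4.1 What every solution preserves

The following lemmas are proved in Appendix B. A *quadrant* of two separators is the intersection of a half of each.

**Lemma 1.** *Every half is connected. If two distinct separators meet, none of their four quadrants is empty. Otherwise exactly one is empty.*

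**Lemma 2** (after Eppstein, 2005). *A matching $N$ with $n-d$ edges partitions the separators into $d$ chains. Each chain carries halves $x_1\supsetneq\dots\supsetneq x_K$, one per separator, and $N$ consists of the pairs $\bar x_lx_{l+1}$. Separators of one chain do not meet. Let $q^N_j(z)$ count the halves $x_l$ of chain $j$ that contain $z$. Then $q^M=q$, and different matchings give different quantizations.*

A *piece* is a connected component of a separator. Under (A3), pieces and separators coincide.

**Lemma 3.** *A solution maps pieces onto pieces, even if (A3) is dropped. Under (A3), it yields $q^N$ for some matching $N$ with $n-d$ edges.*

If every chain of $N$ stays on one axis, then nestedness forces $N=M$. In particular, a backbone implies a unique matching. Its $d$ separators lie on different chains, and every other separator meets $d-1$ of them, so it lies on the chain of the remaining one.

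### 4.2 Matching realization theorem

**Theorem 1 (Matching realization).** *For every model:*

1. *A unique matching implies identifiability.*
2. *If $r\ge1$, then for every matching $N$ with $n-d$ edges, some solution yields $q^N$. Hence the model is identifiable if and only if it has a unique matching.*
3. *For any $r\ge0$, if $n>d$ and a half not covered by $M$ has a neighbor in $\mathcal E$, the model is not identifiable.*

**Principle of the proof.** Part 1 follows from Lemmas 2 and 3. The rest takes three steps, detailed in Appendix C.

- **Step 1.** Construct a planar map that bends the end of one axis onto another axis.
- **Step 2.** Show that this map adds, removes or exchanges one edge of a matching.
- **Step 3.** Show that one unused axis is enough to reach every matching by such moves.

**Corollary 1 (Certification).** *Given a solution and $m$ independent samples, join two of its halves, of different separators, if no sample lies in both. One can test in polynomial time whether this graph has only one matching with $n-d$ edges. If it does, the solution yields $q$. If the model has a unique matching, the test succeeds with probability at least $1-2n^2e^{-\gamma m}$, where $\gamma$ is the least probability of a nonempty quadrant.*

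*Proof.* By Lemma 3 the empirical graph contains $\mathcal E$. By a union bound it equals $\mathcal E$ with the stated probability. To test uniqueness, delete each edge of the solution's matching in turn and compute a maximum matching (Edmonds, 1965). ∎

### 4.3 Stable identifiability theorem

Call a model **stably identifiable** if, for some $\varepsilon>0$, all models with the same thresholds within total variation distance $\varepsilon$ of it are identifiable.

**Theorem 2 (Stable identifiability).** *Let $r=0$ and $d\ge4$. A model is stably identifiable if and only if it has a unique matching. Moreover, every model is a total variation limit of models, with the same thresholds and cell probabilities, in which every $q^N$ is yielded by a solution.*

Thus, in the setting of Barin-Pacela et al. with $d\ge4$, a unique matching is the weakest condition on the law of the quantized factors that guarantees identifiability.

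**Principle of the proof.** Almost all the mass can be kept in a thickened graph whose separators are still connected. Separators have dimension at least three, so this graph can be redrawn along any other matching without self-intersections. See Appendix D.

### 4.4 Minimal coverage theorem

**Theorem 3 (Minimal coverage).** *Fix $r\ge0$ and $K_1,\dots,K_d\ge2$. The least number of occupied cells in a model with a unique matching is*
$$n+d^2-d+1.$$
*This is therefore the exact minimum over identifiable models if $r\ge1$, and over stably identifiable models if $r=0$ and $d\ge4$.*

**Principle of the proof.** If the separators of two axes meet at most once, we find a second matching. Each meeting costs one more cell. For the upper bound, we build models whose matchings are the perfect matchings of a prescribed graph on $2d$ vertices. See Appendix E.

### 4.5 Hardness theorem

**Theorem 4 (Hardness without connectedness).** *Let $d=4$ and $r=0$. Drop (A3), and require both the model and its solutions to have one threshold per axis. Then deciding identifiability is coNP-hard, even for the staircase density on a given finite union of rational boxes.*

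Under (A3), such models are always identifiable, since $n-d=0$.

**Principle of the proof.** The pieces of a separator can now move to different axes, provided that pieces which meet stay on different axes. Solutions then correspond to graph colorings. See Appendix F.

## 5. Three supports without a backbone

In this section $r=0$, and the density is any one that makes the support a model.

**Correlated ellipsoids.** Let $S=\{z:z^\top\Sigma^{-1}z<1\}$ with $\Sigma_{12}\ne0$. The two boundary points where $z_2$ is extremal have different first coordinates. On a fine grid, no separator of axis 1 meets both outermost separators of axis 2, so there is no backbone. The factors are still identifiable, by the following result (Appendix G).

**Proposition 1.** *Let $S$ be bounded and convex with $C^1$ boundary. There is $\delta>0$ such that every model on $S$ whose thresholds cut the range of each factor into intervals shorter than $\delta$ has a unique matching.*

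**Proportions.** Let $S=\{z:z_i>0,\ \sum_iz_i<1\}$, with thresholds $k/(K+1)$, $1\le k\le K$, and $K\ge2$. The half $H^+_{1,1}$ is not covered by $M$ and is disjoint from $H^+_{2,K}$. By Theorem 1(3), the model is not identifiable, however fine the grid.

**A diagonal band.** Let $S=\{|z_1-z_2|<1\}\subset\mathbb R^2$, with thresholds $0$ and $1$ on both axes. Apart from isolated vertices, $\mathcal E$ is a 4-cycle. Its second matching pairs $\{z_1<0\}$ with $\{z_2>1\}$, and $\{z_2<0\}$ with $\{z_1>1\}$.

Suppose a solution $h$ had this matching. After permuting and reflecting its coordinates, $Dh(0,0)$ would be diagonal and $Dh(1,1)$ antidiagonal, with positive nonzero entries. Then $\det Dh$ would change sign on a connected set, which is impossible. So the model is identifiable.

The argument also applies to nearby models: their exclusion graphs are subgraphs of $\mathcal E$, and their supports contain both points by Lemma 1. Hence Theorem 2 fails for $d=2$. Yet by Theorem 1(2), appending one independent Gaussian factor to this model destroys identifiability.

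## 6. Conclusion and future work

With connected discontinuities, dependence between the factors can harm quantized identifiability only through combinations that never occur, and only when these create a second matching. This condition can be checked on the output of an exact solution, and it lowers the required coverage from exponential to quadratic in $d$.

Two questions remain open when $r=0$. We do not know whether Theorem 2 holds for $d=3$. We have also not characterized the individual models that, like the band, are identifiable for topological reasons despite a second matching.

## References

- K. Ahuja, D. Mahajan, Y. Wang and Y. Bengio. Interventional causal representation learning. *ICML*, 2023.
- H.-J. Bandelt and M. van de Vel. Embedding topological median algebras in products of dendrons. *Proc. London Math. Soc.* 58, 1989.
- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien and P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024. arXiv:2306.16334.
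- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien and P. Vincent. Operationalizing quantized disentanglement. arXiv:2511.20927, 2025.
- B. Bollobás and A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory A* 72, 1995.
- D. P. Dailey. Uniqueness of colorability and colorability of planar 4-regular graphs are NP-complete. *Discrete Math.* 30, 1980.
- J. Edmonds. Paths, trees, and flowers. *Canad. J. Math.* 17, 1965.
- D. Eppstein. The lattice dimension of a graph. *European J. Combin.* 26, 2005.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- D. Greenwell and L. Lovász. Applications of product colouring. *Acta Math. Acad. Sci. Hungar.* 25, 1974.
- M. W. Hirsch. *Differential Topology*. Springer, 1976.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- T. Ito et al. On the complexity of reconfiguration problems. *Theoret. Comput. Sci.* 412, 2011.
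- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Learning latent causal graphs via mixture oracles. *NeurIPS*, 2021.
- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.
- I. Manring and K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- Y. Wang and M. I. Jordan. Desiderata for representation learning: a causal perspective. arXiv:2109.03795, 2021.

# Appendix

## A. Related work

**Identifiability from discontinuities and supports.** To our knowledge, the backbone is the weakest support condition previously known for this model. Barin-Pacela et al. (2025) develop a training criterion based on the same theorem. Manring and Huang (2026) obtain precise identifiability from kinks in the density, for analytic mixing of independent sources, whose support is a product. Wang and Jordan (2021) and Ahuja et al. (2023) use a product support as an identifying assumption. For discrete latent variables, Kivva et al. (2021) assume that all joint states occur. The first claim of Lemma 3 condenses Step 1 of the proof of Barin-Pacela et al. (2024).

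**Combinatorial precedents.** Eppstein (2005) related isometric embeddings of a graph into integer lattices to matchings in its *semicube graph*. Replacing each half by its opposite turns $\mathcal E$ into that graph, and Lemma 2 is his argument. It does not say which matchings come from diffeomorphisms. The band shows that some do not, and Theorems 1 and 2 address this question.

Changing a matching one edge at a time was studied by Ito et al. (2011). The extremal graph in Appendix E is the classical one attaining Hetyei's bound for graphs with a unique perfect matching (see Lovász and Plummer, 1986). The counting inequality used there is from Bollobás and Radcliffe (1995). Hardness of unique colorability is due to Dailey (1980), and we use the graph product of Greenwell and Lovász (1974). Bandelt and van de Vel (1989) relate colorings to embeddings into products of trees in a similar spirit.

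## B. Proofs of Lemmas 1–3

**Lemma 1.** To each point of a separator $H$, assign the component of $H^+$ containing the upper half of a small ball around it. This assignment is locally constant, hence constant. Since $S$ is connected, every component of $H^+$ has a boundary point in $H$, so there is only one. The same holds for $H^-$.

Distinct separators that meet lie on different axes, and a small ball around a common point meets all four quadrants. If $H\cap H'=\emptyset$, then $H'$ lies in one half of $H$, say $H^+$, which therefore meets both halves of $H'$. The half $H^-$ is connected and misses $H'$, so it meets exactly one. ∎

**Lemma 2.** Add the $n$ pairs $x\bar x$ to $N$. The resulting components are alternating paths or cycles. If $\bar xy\in N$, the open set $y$ misses the closure of $\bar x$, so $y\subset x$. The inclusion is strict because the two halves have different boundaries in $S$. Hence there are no cycles, and the $2d$ uncovered halves are the ends of $d$ paths $x_1,\bar x_1,\dots,x_K,\bar x_K$.

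Two separators of one path have an empty quadrant, so they do not meet. Reading a path backwards replaces $q_j^N$ by $K-q_j^N$. For $M$ we can take $x_l=H^+_{i,l}$, which gives $q$. Finally, off the grid $x_l=\{q_j^N\ge l\}$, so $q^N$ determines the chains and $N$. ∎

**Lemma 3.** Let $P$ be a piece. By the preservation theorem, $h(P)$ is a connected hypersurface contained in the finitely many threshold hyperplanes of the solution. Their pairwise intersections have codimension two, so the points of $h(P)$ lying on only one hyperplane are dense in $h(P)$. At such a point, the affine tangent space of $h(P)$ is that hyperplane. By continuity the tangent space takes only finitely many values, so it is constant.

Thus $h(P)$ lies in one piece $P'$. Likewise $h^{-1}(P')$ lies in one piece, which contains $P$ and so equals $P$.

Under (A3), halves are the components of the complement of a separator, so $h$ maps halves onto halves. It preserves disjointness. The true matching of the solution therefore pulls back to a matching $N$ of $\mathcal E$ with $n-d$ edges, and its quantization pulls back to $q^N$. ∎

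## C. Proof of matching realization (Theorem 1)

### Step 1 – A planar map

Let $\eta(u)=e^{-1/u}$ for $u>0$, and $\eta(u)=0$ otherwise. On $U=\mathbb R^2\setminus[0,\infty)^2$, define the smooth functions
$$\theta=\frac{\eta(-t)}{\eta(-t)+\eta(-s)},\qquad \varphi=\theta e^s-(1-\theta)e^t,\qquad \psi=t+\eta(t+1)e^s.$$
They satisfy
$$\begin{aligned}&\varphi=e^s\ \text{ if } s\ge0,\qquad \varphi=-e^t\ \text{ if } t\ge0,\qquad |\varphi|<1\ \text{ if } s,t<0,\\ &\psi=t\ \text{ if } t\le-1,\qquad \psi>-1\ \text{ if } t>-1.\end{aligned}\tag{1}$$

We claim that $\Phi=(\varphi,\psi)$ is a diffeomorphism onto its image. Since $\theta_s\ge0\ge\theta_t$, we have $\varphi_s\ge0$, strictly if $t<0$, and $\varphi_t\le0$, strictly if $t\ge0$. Also $\psi_t\ge1$, and $\psi_s\ge0$, strictly if $t>-1$. Hence $\det D\Phi=\varphi_s\psi_t-\varphi_t\psi_s>0$.

For injectivity, take distinct points of $U$ with the same $\psi$. Their first coordinates differ, say $s_1<s_2$. Then $t_1\ge t_2$, strictly if $t_2\ge0$. Move down from $(s_1,t_1)$ to $(s_1,t_2)$, and then right to $(s_2,t_2)$. This path stays in $U$, and $\varphi$ does not decrease along it. It increases strictly on the first leg if $t_2\ge0$, and on the second if $t_2<0$. This proves the claim.

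### Step 2 – Changing one edge

Consider a diffeomorphism $h$ of $S$ that maps each separator onto the whole intersection of $h(S)$ with a coordinate hyperplane, on any of the $d+r$ axes. In the new coordinates, pair the lower half of each threshold with the upper half of the next. Call the resulting matching $N$ of $\mathcal E$ *realizable*. It uses $n-|N|$ axes. If $|N|=n-d$, then after a permutation of the axes, $h$ is a solution that yields $q^N$.

**Lemma 4.** *Let $N$ be realizable and let $y$ be a half. Let $N_y$ be $N$ with its edge at $y$, if any, deleted.*

- *(a) If $|N|>n-d-r$, then $N_y$ is realizable.*
- *(b) If $w$ is adjacent to $y$ and not covered by $N$, then $N_y\cup\{yw\}$ is realizable.*

*Proof.* Work in coordinates that realize $N$. Let $t$ be the coordinate that defines $y$. After an affine change, $y=\{t>0\}$, and the threshold preceding $0$, if any, is $-1$.

In (a), some axis has no threshold. Reparametrize its coordinate $s$ to take only negative values.

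In (b), an affine change gives $w=\{s>0\}$, where $0$ is the lowest threshold of the coordinate $s$. The half $w$ meets both halves of every other separator of its axis, so $s$ and $t$ are different coordinates. The support is open and misses $\{s>0,t>0\}$, so it misses the closed quadrant too.

In both cases $(s,t)\in U$ on the support. Apply $\Phi$ to these two coordinates and keep the others. By (1), the separators become full coordinate sections:

- $\{s=\sigma\}$ with $\sigma\ge0$ becomes $\{\varphi=e^\sigma\}$.
- $\{t=\tau\}$ with $\tau\ge0$ becomes $\{\varphi=-e^\tau\}$.
- $\{t=\tau\}$ with $\tau\le-1$ becomes $\{\psi=\tau\}$.

The edge at $y$ is lost and all other edges remain. In (b), the halves $y=\{\varphi<-1\}$ and $w=\{\varphi>1\}$ are now paired. ∎

### Step 3 – Reaching every matching

Let $r\ge1$ and let $N^*$ be a matching with $n-d$ edges. Among realizable matchings of all sizes, choose $N$ to maximize $|N\cap N^*|$. Suppose $N^*\not\subset N$, and let $yw\in N^*\setminus N$. No edge of $N$ at $y$ or $w$ belongs to $N^*$.

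If $N$ left an end of any such edge uncovered, Lemma 4(b) would increase $|N\cap N^*|$. So $N$ covers every half that $N^*$ covers, and $|N|\ge n-d>n-d-r$. Lemma 4(a) now lets us uncover $w$, and Lemma 4(b) adds $yw$. This again increases $|N\cap N^*|$, a contradiction.

Hence $N^*\subset N$, and Lemma 4(a) removes the remaining edges one at a time. This proves part 2.

For part 3, apply Lemma 4(b) to $M$. The result contains an edge outside $M$ and has $n-d$ or $n-d+1$ edges. In the second case, remove an edge of $M$ by Lemma 4(a). ∎

## D. Proof of stable identifiability (Theorem 2)

### Step 1 – Redrawing a thickened graph

Let $T$ be a finite connected subgraph of the lattice $\mathbb Z^d$, viewed as a union of unit segments. For $\delta\le1/4$, let $T^\delta$ be its open $\delta$-neighborhood in the maximum norm. This is a union of cubes around the vertices and tubes around the edges.

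Take $S=T^{1/4}$ with integer thresholds. A **relabeling** is a locally constant map $q':S\setminus G\to\mathbb Z^d$, with a vector $u_P\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ for each piece $P$, such that:

- crossing $P$ upwards, at a point on no other piece, adds $u_P$ to $q'$;
- distinct pieces that meet have orthogonal vectors.

**Lemma 5.** *Let $d\ge4$. Suppose each vertex of $T$ lies on at most two threshold hyperplanes, and each edge lies in at most one. For every relabeling there is a diffeomorphism $h$ from $S$ onto an open subset of $\mathbb R^d$ such that*
$$\lfloor h\rfloor=q'\ \text{off } G,\qquad h_j(z)\in\mathbb Z\iff z\text{ lies on a piece with }u_P=\pm\mathbf e_j.\tag{2}$$

*Proof.* Near a point $z\in T$ lying on $c\le2$ pieces, $q'$ takes $2^c$ values. The corresponding cubes $q'+[0,1]^d$ intersect in a face of codimension $c$. Let $F(z)$ be its relative interior. This face is constant along each open edge $\alpha$, and we denote it there by $F(\alpha)$.

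*Vertices.* Choose distinct points $v'\in F(v)$ for the vertices $v$. Choose an affine map $L_v$ with $L_v(v)=v'$ whose linear part is a signed permutation of determinant $1$. Require it to send $\mathbf e_i$ to $u_P$ for each piece $P$ through $v$ on axis $i$. This is possible because $d>2$. Near $v$, the map $L_v$ satisfies (2). In particular it sends the beginning of each open edge $\alpha$ at $v$ into $F(\alpha)$.

*Edges.* Let $\alpha:[0,1]\to T$ be an edge from $v$ to $w$. Choose a smooth arc $\alpha'$ with interior in $F(\alpha)$ that equals $L_v\circ\alpha$ and $L_w\circ\alpha$ near its ends. The faces $F(\alpha)$ are convex and have dimension at least $d-1\ge3$. By general position (Hirsch, 1976, Chapters 2–3), we can take these arcs embedded, with interiors that avoid each other and all the points $v'$.

*Frames.* For $y$ orthogonal to $\alpha$, set
$$h(\alpha(t)+y)=\alpha'(t)+R(t)y.$$
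The linear maps $R(t)$ are chosen as follows. If $\alpha$ lies in a piece $P$ on axis $i$, put $R(t)\mathbf e_i=u_P$. Send the other coordinate vectors orthogonal to $\alpha$ to a smooth orthonormal frame normal to $\alpha'$ within $F(\alpha)$. Near the ends, this frame is prescribed by $L_v$ and $L_w$. The two end frames have the same orientation, since both maps have determinant $1$ and, if $\alpha\subset P$, both send $\mathbf e_i$ to $u_P$. The normal bundle of an arc is trivial and special orthogonal groups are connected, so the frame exists.

*Gluing.* Near each vertex $v$, all these formulas equal $L_v$. For small $\delta$ they therefore define a smooth map $h$ on $T^\delta$. It is injective on the compact set $T$ and has invertible differential there, so it is an embedding once $\delta$ is small enough.

Property (2) holds near the vertices. Away from its ends, $\alpha'$ stays in a compact subset of $F(\alpha)$. For small $\delta$, the image of that part of the tube thus meets no integer hyperplane except one containing $F(\alpha)$. Such a hyperplane exists exactly when $\alpha$ lies in a piece $P\subset\{z_i=a\}$, and then the signed distance of $h(z)$ from it in direction $u_P$ is $z_i-a$. So (2) holds on $T^\delta$.

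Finally, take an increasing diffeomorphism of $\mathbb R$ that fixes each integer $k$ and maps $(k-\frac14,k+\frac14)$ onto $(k-\delta,k+\delta)$. Applied to every coordinate, it shrinks each cube and tube of $S$ onto that of $T^\delta$, preserving the pieces and $q'$. Precompose $h$ with this map. ∎

### Step 2 – Approximating a model

Fix a model and $\varepsilon>0$. Reparametrize each coordinate by an increasing diffeomorphism so that $A_{i,k}=2k$ and, with probability at least $1-\varepsilon$, every $Z_i$ is within $1/4$ of $2q_i(Z)+1$.

The threshold hyperplanes cut $\mathbb R^d$ into relatively open faces. Each face contains exactly one point of $\prod_i\{1,\dots,2K_i+1\}$. Let the vertices of $T$ be those points that have at most two even coordinates and whose face meets $S$. Join vertices at distance one. The vertices and edges satisfy the incidence conditions of Lemma 5. Put $S_0=T^{1/4}$.

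Since $S$ is open, if it meets a face then it meets all faces whose closures contain that face. Hence $S_0$ and $S$ meet the same open cells.

Generic points of $H_{i,k}$ can be joined within $H_{i,k}$ by a polygonal path that crosses the other hyperplanes one at a time. The faces visited form a walk in $T\cap\{z_i=2k\}$. Every vertex of this subgraph with two even coordinates is adjacent in it to a vertex with one. So the subgraph is connected, and so is its neighborhood $S_0\cap\{z_i=2k\}$. The same argument with paths in $S$ shows that $T$ and $S_0$ are connected.

The cubes around the vertices with only odd coordinates carry mass at least $1-\varepsilon$. Choose a continuous $b\ge0$, compactly supported in these cubes, with $\|b-p\|_1\le2\varepsilon$. Add $\varepsilon$ times the staircase density of $S_0$, and rescale $b$ in each cell to restore the cell's probability. As $\varepsilon\to0$ the scaling factors tend to $1$. We obtain models on the sets $S_0$, with the original cell probabilities, whose distance to $p$ tends to zero.

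These models have exclusion graph $\mathcal E$. By Lemma 2, each $q^N$ is a relabeling on $S_0$. For the map of Lemma 5, $\{h_j=l\}$ is exactly the $l$-th separator of chain $j$. So $h$ is a solution that yields $q^N$. Undoing the reparametrization proves the last claim of the theorem, and hence necessity.

Conversely, let $\gamma$ be as in Corollary 1. In any model with the same thresholds at distance less than $\gamma$, nonempty quadrants remain nonempty. Its exclusion graph is thus a subgraph of $\mathcal E$ containing $M$. A unique matching persists, and Theorem 1(1) applies. ∎

## E. Proof of minimal coverage (Theorem 3)

### Step 1 – Any two axes meet twice

Assume a unique matching, and fix axes $i\ne j$. Call $(k,l)\in\{1,\dots,K_i\}\times\{1,\dots,K_j\}$ a *node*. It is a *crossing* if $H_{i,k}$ meets $H_{j,l}$. Otherwise, by Lemma 1, it has a unique *label* $\sigma\in\{\pm1\}^2$ with $H^{\sigma_1}_{i,k}\cap H^{\sigma_2}_{j,l}=\emptyset$. Suppose a node $u$ has label $\sigma$. Then:

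- **(i)** Every node $u+(a\sigma_1,b\sigma_2)$ with $a,b\ge0$ has label $\sigma$, since its quadrant is smaller.
- **(ii)** $u-\sigma$ is a node. Otherwise the label gives an edge at a half not covered by $M$. We could exchange it for the edge of $M$ at its other end, or for any edge of $M$ if there is none.
- **(iii)** $u-\sigma$ does not have label $-\sigma$. Otherwise the two labels and two edges of $M$ form an alternating 4-cycle, which gives a second matching.

*Suppose there is no crossing.* By (ii), the node $(1,1)$ has label $(-,-)$. Let $(k,l)$ be a maximal node with this label. By (ii), $(k+1,l+1)$ is a node. The label of $(k+1,l)$ is not $(-,-)$ by maximality, not $(-,+)$ by (i), and not $(+,+)$ by (i) and (iii). So it is $(+,-)$. Symmetrically, $(k,l+1)$ has label $(-,+)$. This contradicts (iii).

*Suppose $u=(k,l)$ is the only crossing.* Let $D$ be the nonempty set of $a\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ for which $u+a$ is a node. Since $u$ has no label, (i) shows that the label of $u+a$ has the form $a-\pi(a)$, with $\pi(a)$ a unit vector orthogonal to $a$. By (ii), $\pi(a)\in D$. By (iii), $\pi(\pi(a))\ne a$, so $\pi(\pi(a))=-a$.

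Thus $D$ contains all four directions and $\pi$ is a quarter turn. Up to reflecting an axis it is counterclockwise, and the four labels give the edges
$$H^+_{i,k+1}H^-_{j,l},\qquad H^+_{i,k}H^+_{j,l+1},\qquad H^-_{i,k-1}H^+_{j,l},\qquad H^-_{i,k}H^-_{j,l-1}.$$
These cover the same eight halves as four edges of $M$. Exchanging them gives a second matching, a contradiction.

Summing over pairs of axes, at least $d(d-1)$ pairs of separators meet.

### Step 2 – Counting cells

Say that $Q\subset\{0,1\}^n$ *spans* a set $I$ of coordinates if it contains a full subcube with free coordinates $I$. Then $Q$ spans at most $|Q|$ sets. Indeed, let $Q_1$ be its projection forgetting coordinate $n$, and let $Q_2\subset Q_1$ consist of the points with two preimages. If $Q$ spans $I$, then $Q_1$ spans $I$ when $n\notin I$, and $Q_2$ spans $I\setminus\{n\}$ otherwise. Since $|Q|=|Q_1|+|Q_2|$, the claim follows by induction.

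Encode each occupied cell by its side of each separator. The resulting set spans the empty set, every singleton, and every pair of separators that meet. To see this, take a small ball around a generic point of $S$, of the separator, or of the intersection. Hence at least $1+n+d(d-1)$ cells are occupied.

### Step 3 – The construction

Let $\Lambda$ be any graph on the $2d$ vectors $\pm\mathbf e_i$ in which opposite vectors are adjacent. Take the closed unit cubes centered at

- $t\,\mathbf e_i$, for $i\le d$ and integers $-1\le t\le K_i-1$;
- $a+b$, for each pair of distinct non-adjacent vertices $a,b$ of $\Lambda$.

Let $S$ be the interior of their union, times $(0,1)^r$. Use the thresholds $A_{i,k}=k-\frac32$ and the staircase density.

For $a=\pm\mathbf e_i$, the separator $\{a\cdot z=\frac12\}$ is made of the facet between the cubes $0$ and $a$, and the facets between cubes $b$ and $a+b$. Each of the latter joins the first across a face shared by four of the cubes. Every other separator is a single facet. So $S$ and its separators are connected, and we have a model.

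A half containing the cube at the origin meets every half of the other axes. The $2d$ halves $H^+_{i,1}$ and $H^-_{i,K_i}$ are therefore isolated, and a matching with $n-d$ edges must cover all the others. For $k\ge2$, the neighbors of $H^-_{i,k}$ are the halves $H^+_{i,l}$ with $l>k$. This forces the edges $H^-_{i,k}H^+_{i,k+1}$ successively for $k=K_i-1,\dots,2$.

The remaining halves are $\{a\cdot z>\frac12\}$ for $a=\pm\mathbf e_i$, and they induce $\Lambda$. Thus matchings with $n-d$ edges correspond to perfect matchings of $\Lambda$.

Now let $\Lambda$ join all pairs $\mathbf e_i,\mathbf e_j$, and join $-\mathbf e_i$ only to $\mathbf e_1,\dots,\mathbf e_i$. A perfect matching must pair $-\mathbf e_1$ with $\mathbf e_1$, then $-\mathbf e_2$ with $\mathbf e_2$, and so on, so it is unique. There are $d(d-1)$ non-adjacent pairs, and hence $1+n+d(d-1)$ occupied cells. ∎

## F. Proof of hardness (Theorem 4)

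We reduce from 4-colorability of a connected graph $J_0$ with at least four vertices, which is NP-complete (Garey and Johnson, 1979).

### Step 1 – A graph with a known coloring

Let $J$ have vertices $(u,a)$, for $u\in J_0$ and $a\in\{1,2,3,4\}$. Join $(u,a)$ to $(u',b)$ if $uu'$ is an edge and $a\ne b$. Then $J$ is connected, and $c(u,a)=a$ is a proper coloring.

Let $c'$ be any proper 4-coloring of $J$. If $c'(u,\cdot)$ is a bijection for some $u$, it forces the same bijection at each neighbor of $u$. Then $c'$ equals $c$ up to renaming colors. Otherwise each $u$ has a repeated color, which cannot occur at any neighbor of $u$, and these repeated colors properly color $J_0$.

Conversely, if $J_0$ is 4-colorable, a coloring that uses all four colors lifts to a coloring of $J$ with different classes from $c$. So $c$ is unique up to renaming exactly when $J_0$ is not 4-colorable.

### Step 2 – The support

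Number the edges of $J$ from $1$ to $m$, and let $E_v$ be the set of numbers of the edges at $v$. If edge $\nu$ is $vw$, let $z^\nu\in\mathbb Z^4$ have coordinates $c(v)$ and $c(w)$ equal to $0$, and the other two equal to $-\nu$. Let $T_v$ consist of:

- the points with $z_{c(v)}=0$ whose other three coordinates lie in $[-m,-1]$, at least two of them in $-E_v$;
- for each edge $\nu=vw$, the segment from $z^\nu$ to $z^\nu-\mathbf e_{c(w)}$.

Each $T_v$ is a connected lattice graph. If $v\ne w$ have the same color, then $E_v\cap E_w=\emptyset$. Three coordinates cannot include two from each of $-E_v$ and $-E_w$, so $T_v\cap T_w=\emptyset$. If the colors differ, a common point has two zero coordinates, so $T_v$ meets $T_w$ exactly when $vw$ is an edge.

The union $T$ of the $T_v$ is connected, has polynomial size, and satisfies the hypotheses of Lemma 5 for the threshold $0$ on each axis. Let $S=T^{1/4}$, with the staircase density. Its pieces are the sets $P_v=T_v^{1/4}\cap\{z_{c(v)}=0\}$, and $P_v$ meets $P_w$ exactly when $vw$ is an edge.

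### Step 3 – Solutions and colorings

By Lemma 3, a solution assigns an axis to each piece, and this assignment is a proper coloring of $J$. If $J_0$ is not 4-colorable, the coloring is $c$ after a permutation of the axes. Each recovered bit then flips across exactly the same pieces as the true bit. Since $S$ is connected, the two bits are equal everywhere or opposite everywhere. The model is identifiable.

If $J_0$ is 4-colorable, let $c'$ be the lifted coloring from Step 1. Since $T\subset(-\infty,0]^4$, the components of $S\cap\{z_i>0\}$ are the sets $W_v=P_v+(0,\frac14)\mathbf e_i$ with $c(v)=i$. Two of the sets $W_v$ meet only if their vertices are adjacent. Therefore
$$q'_j=\sum_{c'(v)=j}\mathbf 1_{W_v}$$
defines a relabeling with values in $\{0,1\}^4$. Lemma 5 gives a solution with one threshold per axis that yields $q'$. It groups the pieces differently from $q$, so the model is not identifiable. ∎

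## G. Proof of Proposition 1

We first show that there is $\delta>0$, independent of the thresholds, with the following property: if halves $x,y$ on different axes are disjoint, then $\bar x\cap\bar y$ contains an open axis-parallel cube of side $\delta$.

Suppose not. After permuting and reflecting axes, there are thresholds $(s_\nu,t_\nu)\to(s,t)$ such that $S$ misses $\{z_1>s_\nu,z_2>t_\nu\}$, while the side of the largest cube in $S\cap\{z_1<s_\nu,z_2<t_\nu\}$ tends to zero. The open set $S$ then misses both limiting quadrants. Being connected, it lies in one of the other two, say $\{z_1>s,z_2<t\}$.

There are points of $S$ with $z_2>t_\nu$, and they have $z_1\le s_\nu$. A limit of such points minimizes $z_1$ and maximizes $z_2$ over the closure of $S$. It has two different supporting hyperplanes, which contradicts the smoothness of the boundary.

Now let all bins be shorter than $\delta$, and let $N$ be a matching with $n-d$ edges. Suppose an edge $xy\in N$ joins different axes. The cube in $\bar x\cap\bar y$ contains a point lying on $d$ separators. These belong to $d$ different chains, so one belongs to the chain through $xy$. By nestedness, every separator of that chain lies in the closure of $x$ or of $y$, and so misses $\bar x\cap\bar y$. This is a contradiction. Every chain therefore stays on one axis, and $N=M$. ∎
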